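\documentclass[11pt]{article}
\usepackage{hyperref}
\usepackage{mathpazo}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{tcolorbox}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\minrank}{\mathrm{minrk}}
\newcommand{\Capa}{\mathrm{Cap}}
\newcommand{\Ind}{\mathrm{Ind}}
\newcommand{\Fset}{\mathbb{F}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\calQ}{\mathcal{Q}}
\newcommand{\calS}{\mathcal{S}}
\renewcommand{\epsilon}{\varepsilon}

\begin{document}

\title{{\bf Scalar Linear Codes Approximate Directed Storage Capacity and Dual Index Coding to Within $n^{\epsilon}$}}
\author{Claude}
\date{Autonomous unpublished manuscript}
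\maketitle

\begin{abstract}
The storage capacity of a digraph, and the number of transmissions that an index code can save on it, are at most the minimum size $\tau$ of a feedback vertex set. In undirected graphs, a matching attains this bound to within a factor of $2$. In digraphs on $n$ vertices, codes of growing block length attain it to within a poly-logarithmic factor. For binary codes and for scalar linear codes, however, the known guarantees come from packing disjoint cycles and lose a factor close to $\sqrt{n}$.

We prove that for every fixed $\epsilon>0$, every digraph on $n$ vertices has a scalar linear code that saves $\Omega(\tau/n^{\epsilon})$ transmissions. The code has integer coefficients, works over every field and every alphabet size, and can be found in randomized polynomial time. This gives $O(n^{\epsilon})$-approximation algorithms for storage capacity, dual index coding, and dual minrank in digraphs. It also shows that changing the field or the alphabet, or allowing non-linear codes, affects these quantities by a factor of at most $n^{o(1)}$. The proof sends symbols along random closed walks and cancels their collisions by coding, at a bounded number of scales.
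\end{abstract}

\section{Introduction}

Consider $n$ servers, each holding one symbol of an alphabet of size $q \geq 2$, and a digraph $G$ on $[n]=\{1,\ldots,n\}$ in which an arc $uv$ means that $v$ can read $u$. A storage code for $G$ is a set $C \subseteq [q]^n$ in which the symbol of every vertex is a function of the symbols of its in-neighbors. The storage capacity $\Capa_q(G)$ is the largest possible value of $\log_q|C|$. It was introduced in the context of distributed storage by Mazumdar~\cite{Mazumdar15} and by Shanmugam and Dimakis~\cite{SD14}, and it coincides with the guessing number of Riis~\cite{Riis07}.

The same digraph describes an instance of the index coding problem of Birk and Kol~\cite{BK98}. A sender holds $x \in [q]^n$, and receiver $v$ wants $x_v$ and knows $x_u$ for every arc $uv$. Let $\Ind_q(G)$ be the least number of symbols that the sender must broadcast for all receivers to decode. A matrix $A$ over a field $\Fset$ represents $G$ if its diagonal entries are nonzero and $A_{v,u}=0$ whenever $u \neq v$ and $uv$ is not an arc. The least rank of such a matrix is Haemers' parameter $\minrank_\Fset(G)$~\cite{Haemers78}. Bar-Yossef, Birk, Jayram, and Kol~\cite{BBJK11} identified it as the optimal length of a scalar linear index code over $\Fset$.

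The dual quantities $n-\Ind_q(G)$ and $n-\minrank_\Fset(G)$ count the transmissions saved by the side information. Like $\Capa_q(G)$, they are bounded by $\tau(G)$, the minimum number of vertices that meet all directed cycles. For an undirected graph, viewed as a symmetric digraph, $\tau(G)$ is the vertex cover number, and a maximal matching saves $\tau(G)/2$ transmissions over every alphabet. Haviv~\cite{Haviv25} combined matchings with crown decompositions to obtain kernels with linearly many vertices for all three problems on undirected graphs, and asked about the directed setting.

For digraphs, already the analogue of the matching bound is poorly understood. Each cycle in a vertex-disjoint family saves one transmission. If symbols may be divided into many parts, then a fractional packing of cycles suffices, and by a theorem of Seymour~\cite{Seymour95} it saves $\Omega(\tau(G)/(\log n\log\log n))$ transmissions~\cite{CASL11,Mazumdar15}. Such a division is available neither to binary codes nor to scalar linear codes. For these, Chaudhry, Asad, Sprintson, and Langberg~\cite{CASL11} used integral cycle packing (see~\cite{KNSVY07}) to get an approximation factor of $\widetilde{O}(\sqrt{n})$, where $\widetilde{O}$ hides poly-logarithmic factors.

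The maximum number $\nu$ of disjoint cycles has been studied extensively. Reed, Robertson, Seymour, and Thomas~\cite{RRST96} proved that $\tau$ is bounded by a function of $\nu$, and Masa\v{r}\'{\i}k et al.~\cite{MMPRS19} obtained a polynomial bound for half-integral packings. Polynomial bounds in terms of $\nu$ itself appeared very recently~\cite{CILNS26,FixedPoint26}, including $\tau = \widetilde{O}(\nu^{93})$~\cite{FixedPoint26}. Combined with the greedy bound $\tau^2 = \widetilde{O}(n\nu)$, this lowers the exponent $1/2$ of the gap between $\tau$ and $\nu$ only to $92/185$.

\subsection{Our Contribution}

We show that coding lowers this exponent to an arbitrarily small constant, over every field and every alphabet.

\begin{theorem}\label{thm:main}
For every $\epsilon>0$ there exists $\kappa>0$ such that for every digraph $G$ on $n$ vertices, every field $\Fset$, and every integer $q \geq 2$,
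\[ \kappa \cdot \frac{\tau(G)}{n^{\epsilon}} \leq n-\minrank_\Fset(G) \leq \tau(G) \]
and
\[ \kappa \cdot \frac{\tau(G)}{n^{\epsilon}} \leq n-\Ind_q(G) \leq \Capa_q(G) \leq \tau(G). \]
\end{theorem}

Thus all these quantities, over all fields and alphabets, agree to within a factor of $n^{o(1)}$. The length of an index code behaves very differently: Lubetzky and Stav~\cite{LS09} showed that binary linear codes may need $n^{1-\epsilon}$ transmissions where $n^{\epsilon}$ suffice for non-linear ones.

Our construction is algorithmic.

\begin{theorem}\label{thm:algo}
For every fixed $\epsilon>0$ there is a randomized algorithm with expected polynomial running time that, given a digraph $G$ on $n$ vertices, outputs an integer matrix of rank at most $n-\Omega(\tau(G)/n^{\epsilon})$ that has ones on its diagonal and represents $G$ over every field. Consequently, $\Capa_q(G)$, $n-\Ind_q(G)$, and $n-\minrank_\Fset(G)$ can be approximated to within a factor of $O(n^{\epsilon})$, for every $q\geq 2$ and every field $\Fset$.
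\end{theorem}

The proof has three ingredients. The first is a crossing lemma. Suppose that a code uses a fictitious arc $uv$, and that many real paths lead from $u$ to $v$. If the code has bounded complexity near these paths and avoids the few stretches in which they bunch together, then the arc can be eliminated. The paths may run through vertices that carry other symbols, and the interference is cancelled as in the butterfly network~\cite{ACLY00}.

The second ingredient is a distribution on closed walks that visits each vertex with small probability and is assembled from Markov chains with no tiny transition probabilities. For such a chain, the random paths between two typical endpoints bunch together only in a bounded number of stretches, and other walks are unlikely to meet these stretches.

The third ingredient is a recursion. We sample many closed walks, replace long parts of them by fictitious arcs, and eliminate these arcs using resampled paths. The new paths collide as well, so parts of them are replaced by fictitious arcs at a smaller scale, and so on. We show that at every scale the remaining collisions form clusters of bounded size, to which the crossing lemma applies.

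Several steps adapt familiar ideas. We use the region growing of Leighton and Rao~\cite{LR99}, and we replace a multicommodity flow by single-commodity flows, in the spirit of Khandekar, Rao, and Vazirani~\cite{KRV09}. Simplifying an acyclic network by rerouting is related to the work of Langberg, Sprintson, and Bruck~\cite{LSB06}. Lemma~\ref{lemma:guard} uses a variance argument of the kind known for averaging processes~\cite{NOOT09}, and the recursion resembles hierarchical fault tolerance~\cite{Gacs86}.

Let us stress the limits of our results. The loss is a power of $n$ rather than of $\tau(G)$, and the dependence of $\kappa$ on $\epsilon$ is extremely poor. We obtain neither a kernel for digraphs nor a new bound on $\nu$. It would be interesting to decide whether binary linear codes always save $\tau^{1-o(1)}$, or even $\tau/(\log \tau)^{O(1)}$, transmissions.

\subsection{Outline}
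Section~\ref{sec:prelim} contains definitions and known tools. The crossing lemma is proved in Section~\ref{sec:crossing}, and the random walks are constructed and analyzed in Section~\ref{sec:walks}. Section~\ref{sec:codes} presents the recursion and proves Theorems~\ref{thm:main} and~\ref{thm:algo}.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notations}
Digraphs have no loops, but they may have cycles of length two, and auxiliary digraphs may have parallel arcs. Paths and cycles are directed, and disjoint means vertex-disjoint. Connected components are taken with the directions ignored. We use Menger's theorem in the following form: the maximum number of disjoint paths from a set $A$ to a set $B$ equals the minimum number of vertices that meet all such paths.

\subsection{Storage Capacity, Index Coding, and Minrank}

A single kind of object will serve all fields and alphabets.

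\begin{definition}[Code]
A {\em code} in a digraph is a subgraph $\Gamma$ with an integer coefficient $a_e$ on each arc $e$ and a vector $\phi(v) \in \Z^d$ on each vertex $v$, for some $d$, such that
\[\phi(v) = \sum_{e=uv \in \Gamma} a_e \cdot \phi(u)\]
for every vertex $v$ of $\Gamma$. Its {\em rank} is the dimension of the span of its vectors over $\Q$.
\end{definition}

\begin{lemma}\label{lemma:basic}
If a digraph $G$ on $n$ vertices has a code of rank $r$, then for every field $\Fset$ and every $q\geq 2$,
\[ r \leq n-\minrank_\Fset(G) \leq \tau(G) \quad\mbox{and}\quad r \leq n-\Ind_q(G) \leq \Capa_q(G) \leq \tau(G).\]
\end{lemma}

\begin{proof}
Let $A$ have ones on the diagonal, $A_{v,u}=-a_{uv}$ for the arcs of the code, and zeros elsewhere. Extending $\phi$ by zeros, we have $A\phi=0$. Hence the rows of $A$ generate a free abelian group of rank at most $n-r$, and $A=BC$ for integer matrices $B$ and $C$, where $C$ has at most $n-r$ rows. Over every field, $A$ represents $G$ and has rank at most $n-r$. Over $\Z_q$, the sender broadcasts $Cx$, and receiver $v$ computes $(Ax)_v$ and then $x_v$.

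The other inequalities are standard. The largest fiber of an index code is a storage code. A word of a storage code is determined by its symbols on a feedback vertex set. Finally, deleting the rows and columns of a feedback vertex set from a representing matrix leaves a nonsingular matrix, as it is triangular in a suitable order.
\end{proof}

A cycle carries a code of rank $1$, and codes on disjoint subgraphs combine into a code whose rank is the sum of their ranks. We may also subdivide arcs, and split a vertex $x$ into an arc $x^-x^+$ where $x^-$ inherits the incoming arcs and $x^+$ the outgoing ones. Indeed, identify $x$ with $x^-$. Every other new vertex has a single incoming arc, so its vector is an integer multiple of that of the original vertex preceding it. By substitution, a code in the new digraph gives a code of the same rank in the old one.

\subsection{Fractional Cycle Packing}

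A fractional cycle packing assigns nonnegative weights to cycles, with total weight at most $1$ through each vertex. Let $\tau^*(G)$ denote its maximum total weight. An optimal packing can be found in polynomial time by linear programming.

\begin{theorem}[\cite{Seymour95,ENSS98}]\label{thm:seymour}
Every digraph $G$ on $n\geq 3$ vertices has a feedback vertex set of size $O(\tau^*(G) \log n \log\log n)$, and such a set can be found in polynomial time.
\end{theorem}

\section{The Crossing Lemma}\label{sec:crossing}

\subsection{Untangling Two Families of Paths}

The {\em span} of a path $Q$ on a path $R$ is the shortest subpath of $R$ that contains their common vertices, and it is empty if there are none. We say that $R$ is {\em orderly} for a family of paths if their spans on $R$ are pairwise disjoint. In the next lemma, it is important that $K$ does not depend on $h$.

\begin{lemma}\label{lemma:untangle}
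For every $M$ there exists $K$ such that for every $h$ there exists $t$ with the following property. In an acyclic digraph, let $P_1,\ldots,P_M$ be disjoint paths, and let $\calQ$ be a family of $t$ disjoint paths. Then the union of all these paths contains disjoint paths $P'_1,\ldots,P'_M$, where $P'_i$ has the same ends as $P_i$, that can be cut into a total of at most $K$ subpaths, all orderly for a common subfamily of $h$ members of $\calQ$.
\end{lemma}

\begin{proof}
Call an arc {\em foreign} if it lies on no member of $\calQ$. Choose disjoint paths $P'_1,\ldots,P'_M$ in the union, with the prescribed ends and with the fewest foreign arcs. The {\em depth} of a path $R$ is the largest $d$ for which there are $d$ disjoint subpaths of $R$ and $M+1$ members of $\calQ$, each meeting all $d$ subpaths.

We claim that each $P'_i$ has depth less than $3M!$. Suppose, say, that subpaths $R_1,\ldots,R_{3M!}$ of $P'_1$, in this order, are all met by each of $M+1$ members of $\calQ$. Fix a topological order. For $j\in[M!]$, let $I_j$ be its interval from the first vertex of $R_{3j-2}$ to the last vertex of $R_{3j}$. Since $R_{3j-1}$ meets two members of $\calQ$, it has a foreign arc $e_j$. Suppose that $M_j$ of the paths $P'_i$ meet $I_j$. Each does so in a subpath, and we let $A_j$ and $B_j$ be the sets of first and last vertices of these subpaths.

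Consider the union of the paths $P'_i$ and of $\calQ$, restricted to $I_j$, with $e_j$ deleted. A set of fewer than $M_j$ vertices that separates $A_j$ from $B_j$ in this digraph must meet the $M_j-1$ subpaths other than that of $P'_1$, so it avoids $P'_1$. It also avoids one of the $M+1$ members of $\calQ$ that lead from $R_{3j-2}$ to $R_{3j}$, so it is not a separator after all. By Menger's theorem there are $M_j$ disjoint paths from $A_j$ to $B_j$. They define a permutation $\sigma_j$ of $[M]$ that fixes the indices of the paths missing $I_j$.

Two of the $M!+1$ products $\sigma_j\cdots\sigma_1$, for $0\leq j\leq M!$, coincide. Hence $\sigma_b\cdots\sigma_a$ is the identity for some $a \leq b$. Substituting the new paths in $I_a,\ldots,I_b$ preserves disjointness and the prescribed ends, adds no foreign arc, and removes $e_a$. This contradiction proves the claim.

Next we show, by induction on $d$, that for every $h$ and every large enough family, a path $R$ of depth less than $d$ can be cut into at most $2^d$ subpaths that are orderly for some $h$ members. For $d=1$, discard the at most $M$ members that meet $R$. For $d>1$, among $t$ spans there are $\sqrt{t}$ that are pairwise disjoint or $\sqrt{t}$ that share a vertex. In the first case we are done. In the second, cut $R$ just after the shared vertex. All but at most one of these $\sqrt{t}$ members meet both parts. With respect to them, each part has depth less than $d-1$, and we apply the induction hypothesis to the two parts in turn.

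Applying this to $P'_1,\ldots,P'_M$ in turn proves the lemma with $K=M\cdot 2^{3M!}$.
\end{proof}

\subsection{Replacing an Arc}

A {\em wire} of a code $\Gamma$ is a path of $\Gamma$ whose arcs have coefficient $1$ and whose vertices have in-degree and out-degree $1$ in $\Gamma$. All vertices of a wire hold the same vector.

\begin{definition}
Let $U$ be an acyclic digraph. A code $\Gamma$ is {\em $M$-simple on $U$} if the vertices common to $\Gamma$ and $U$ can be partitioned into at most $M$ parts, each of which is a single vertex or a wire that is also a path of $U$.

Let $e$ be an arc of both $\Gamma$ and $U$, and let $F$ be a subgraph of $U-e$. An {\em $M$-replacement of $e$ within $F$} is a code $\Gamma' \subseteq (\Gamma-e)\cup F$ that is $M$-simple on $U$, has the same arcs and coefficients as $\Gamma$ outside $U$, and has rank at least that of $\Gamma$.
\end{definition}

\begin{lemma}\label{lemma:xor}
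For every $M$ there exist $t$ and $M'$ with the following property. Let $\Gamma$, $U$, $e=uv$, and $F$ be as above, with $\Gamma$ being $M$-simple on $U$. Let $S$ and $T$ be disjoint vertex sets of $F$ that meet $\Gamma$ exactly in $u$ and in $v$, respectively. Suppose that $u$ reaches all of $S$ in $F[S]$, and that all of $T$ reaches $v$ in $F[T]$. Suppose further that $F-(S\cup T)$ has $t$ disjoint paths, each with an arc of $F$ from $S$ to its first vertex and an arc of $F$ from its last vertex to $T$. Then $e$ has an $M'$-replacement within $F$.
\end{lemma}

\begin{proof}
Refine the partition so that $u$ and $v$ are single parts, and discard the at most $M+4$ given paths that contain a single part. Apply Lemma~\ref{lemma:untangle} to the wires of the partition and the remaining paths. Rerouting the wires gives a code with the same set of vectors. Its wires are cut into at most $K$ segments that are orderly for a family $\calQ$ of the given paths, and $|\calQ|$ may be made as large as we wish in terms of $K$.

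Follow a path $Q\in\calQ$ from $S$ until it first enters a segment $R_1$, and skip to its last vertex on $R_1$. Continue until it enters another segment $R_2$, skip to its last vertex on $R_2$, and so on. This gives distinct segments $R_1,\ldots,R_d$, with an {\em entry} and an {\em exit} on each. By acyclicity, the exit does not precede the entry on the segment. It also gives {\em legs} numbered $0,\ldots,d$, where leg $i$ runs from the exit on $R_i$ to the entry on $R_{i+1}$, except that leg $0$ starts in $S$ and leg $d$ ends in $T$. The interiors of the legs are disjoint from each other, from $S\cup T$, and from the code.

By the pigeonhole principle and the Erd\H{o}s--Szekeres theorem, there are $2^{d+1}$ paths with the same sequence $R_1,\ldots,R_d$, which can be numbered so that on every $R_i$ their spans appear in increasing or in decreasing order. To {\em switch on} a leg, we copy the vector of its first vertex along its interior and give its last arc the coefficient $1$ or $-1$. If this arc already belongs to a wire, the two coefficients are added.

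Put $y=\phi(u)$, and copy $y$ along a tree in $F[S]$ to the first vertices of the legs numbered $0$. We maintain the following invariant for $i=0,\ldots,d$. There are $2^{d-i}$ pairs of paths, occupying disjoint intervals of the numbering, such that each pair can deliver a total of $y$ by switching on some of its two legs numbered $i$ with suitable signs. Of course, it can then deliver $-y$ instead. For $i=0$, take consecutive pairs and use one leg from each.

For the step from $i$ to $i+1$, group the pairs consecutively in twos. In each group, let the pair that comes first along $R_{i+1}$ deliver $y$, and let the other deliver $-y$. Each vertex of $R_{i+1}$ now holds the original vector $x$ of its wire plus everything delivered up to that vertex. The deliveries sum to zero, so the last vertex of $R_{i+1}$ still holds $x$ and nothing outside $R_{i+1}$ is affected. Since $R_{i+1}$ is orderly, the later exit of the first pair of a group holds $x+y$, and the later exit of the second pair holds $x$. The two paths that own these exits form a new pair, which can deliver $(x+y)-x=y$.

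The final pair delivers $y$ to $T$. Sum the delivered vectors along a tree in $F[T]$ directed towards $v$, multiply the coefficients of the new arcs entering $v$ by $a_e$, and delete $e$. The result is a code in which every vector of $\Gamma$ still appears. The number of added paths is bounded in terms of $M$, so this code is $M'$-simple on $U$ for a suitable $M'$.
\end{proof}

We now allow the paths to overlap heavily, provided that they do so only in a few stretches that the code avoids.

\begin{lemma}[Crossing Lemma]\label{lemma:crossing}
For all $M$ and $s$ there exist $t$ and $M'$ with the following property. Let $\Gamma$ be a code that is $M$-simple on an acyclic digraph $U$, and let $e=uv$ be an arc of both. Let $Q_1,\ldots,Q_t$ be paths from $u$ to $v$ in $U-e$, each with at most $s$ disjoint marked subpaths that together contain $u$ and $v$. Suppose that
\begin{enumerate}
\item no marked vertex other than $u$ and $v$ belongs to $\Gamma$, and
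\item every vertex lies unmarked on at most $s$ of the paths.
\end{enumerate}
Then $e$ has an $M'$-replacement within $Q_1\cup\cdots\cup Q_t$.
\end{lemma}

\begin{proof}
Call a marked subpath {\em inner} if it contains neither $u$ nor $v$. We fix $s$ and prove the lemma for all $M$, by induction on an upper bound $d$ on the number of inner subpaths of each $Q_i$. Let $t'\geq 1$ be large enough for the two applications of the induction hypothesis below.

Suppose first that a vertex $z$ lies on inner subpaths of $t'$ paths, which cannot happen for $d=0$. Then $z\notin\Gamma$. Replace $e$ in $\Gamma$ by new arcs $uz$ and $zv$ with coefficients $1$ and $a_e$, and add these arcs to $U$, which remains acyclic. The prefixes of the $t'$ paths up to $z$ have at most $d-1$ inner subpaths each, so we can replace $uz$ within their union. By acyclicity, this union meets the suffixes from $z$ only in $z$. Hence the marked vertices of the suffixes, other than $z$ and $v$, are still outside the code, and we can replace $zv$ within the union of the suffixes.

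Otherwise, let $S$ and $T$ be the unions of the marked subpaths that contain $u$ and $v$, respectively. If $S$ meets $T$, or if some $Q_i$ has an arc from $S$ to $T$, then we replace $e$ by a path of marked vertices. If not, each $Q_i$ has a subpath from $S$ to $T$ with a nonempty interior outside $S\cup T$. Every vertex lies on at most $s+t'$ of these interiors. By Menger's theorem, their union contains at least $t/(s+t')$ disjoint paths from the set of their first vertices to the set of their last vertices. For $t$ large enough, Lemma~\ref{lemma:xor} completes the proof.
\end{proof}

\section{Random Walks in Layered Digraphs}\label{sec:walks}

From now on we fix an integer $J\geq 1$, assume that $n$ is sufficiently large in terms of $J$, and put
\[ m=\lceil n^{1/J}\rceil, \qquad N=m^J, \qquad L=\lceil \log_2 n\rceil, \qquad \ell=L^{13}. \]
Thus $n\leq N\leq 2n$, and every fixed power of $\ell$ is $o(m)$. Hidden constants may depend on $J$.

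Let $H$ be a union of cycles with at most $n$ vertices, and let $X$ be a feedback vertex set of $H$ of size $k\geq 2$. The {\em layered form} of $H$ has layers $V_1,\ldots,V_N$. Split each $x\in X$ into $x^+\in V_1$ and $x^-\in V_N$, joined by the {\em closing arc} $x^-x^+$. Place the other vertices in distinct intermediate layers in topological order, and subdivide arcs so that every non-closing arc joins consecutive layers. By Section~\ref{sec:prelim}, it suffices to construct codes in the layered form. Paths in the layered form do not use closing arcs.

A {\em flow} $f$ assigns a value of at least $1/\ell$ to {\em every} non-closing arc, is conserved in the intermediate layers, and has throughput $f(v)\leq 1$ at every vertex $v$. An {\em $f$-walk} moves from $u$ to $v$ with probability $f(uv)/f(u)$, until it reaches $V_N$. Let $p_f(u,v)$ be the probability that an $f$-walk from $u$ visits $v$. An {\em $f$-bridge} from $u$ to $v$ is such a walk, conditioned to visit $v$ and stopped there.

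Starting an $f$-walk at each $v\in V_1$ with weight $f(v)$ defines a measure $\mu_f$ on the paths from $V_1$ to $V_N$. Its total mass is at most $k$, and the paths through a vertex $v$ have mass $f(v)$.

\subsection{Random Tours}

A {\em random tour} is generated in two stages. First one draws a {\em plan}, which consists of a cyclic sequence $x_1,\ldots,x_h$ of $h\leq\ell$ vertices of $X$ and of flows $f_1,\ldots,f_h$. Then, independently for each $a$, one draws an $f_a$-bridge from $x_a^+$ to $x_{a+1}^-$. These bridges, labeled by their flows, are the {\em passes} of the tour. With the closing arcs, they form a closed walk.

\begin{proposition}\label{prop:tours}
Every digraph $G$ on $n$ vertices has disjoint subgraphs $H_i$, each a nonempty union of cycles, with feedback vertex sets $X_i$ such that $\sum_i|X_i|\geq\tau(G)/\ell$ and the following holds whenever $k=|X_i|\geq 10$. The layered form of $H_i$ has at most $Lk$ vertices in each layer, and it has a random tour such that for every set $\calA$ of pairs $(f,\gamma)$ of a flow and a path,
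\begin{equation}\label{eq:spread}
\mathbb{E}[\mbox{number of passes in }\calA] \leq \frac{\ell}{k}\cdot\sup_f \mu_f(\{\gamma \mid (f,\gamma)\in\calA\}).
\end{equation}
\end{proposition}

\begin{proof}
Assume that $G$ has a cycle, and let $X_0$ be the feedback vertex set from Theorem~\ref{thm:seymour}. Sample $\lceil\tau^*(G)\rceil\geq|X_0|/L^2$ cycles independently from an optimal fractional packing. The expected number of them through any vertex is at most $2$, so by the Chernoff bound we may assume that no vertex lies on more than $L$ of them.

For a subfamily $\calC$ of these cycles, let $H$ be their union and let $X=X_0\cap V(H)$. A {\em split} of $\calC$ is a partition $X=A\cup B$ with $|A|,|B|\geq|X|/10$, together with a set $Z$ of at most $|X|/L^5$ vertices that meets all paths from $A$ to $B$ in $H$. Given a split, discard the at most $L|Z|$ cycles that meet $Z$. Each remaining cycle meets $X$ only in $A$ or only in $B$, and cycles of different kinds are disjoint. We recurse on the two kinds, as long as splits exist.

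The recursion has at most $7L$ levels, so at most $7|X_0|/L^3$ cycles are discarded, which is less than half of them. A final family has at most $L|X|$ cycles. Hence the nonempty final families give disjoint subgraphs $H_i$ with $\sum_i|X_i|\geq|X_0|/(2L^3)\geq\tau(G)/\ell$.

Fix a final family with $k=|X|\geq 10$. Cutting its cycles at $X$ gives at most $Lk$ paths that cover the layered form, which bounds the size of the layers. Put $\beta=1/(4L^5)$, and let $g(e)$ be the number of these paths through $e$, divided by $L$. Let $\calF$ consist of the functions $(\chi+\beta g)/2$, where $\chi$ is the indicator of a family of disjoint paths from $V_1$ to $V_N$. All of them are flows. Let $K_f(x,y)$ be the $\mu_f$-mass of the paths from $x^+$ to $y^-$.

Consider the following linear program. Its variables are a probability vector $(w_f)_{f\in\calF}$ and weights $z_C\geq 0$ on the cycles $C$ of the complete digraph on $X$. It maximizes $\sum_C z_C$ subject to
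\[ \sum_{C\ni xy} z_C \leq \sum_{f}w_fK_f(x,y) \qquad\mbox{for all } x\neq y. \]
We claim that its value exceeds $2k/\ell$. By duality, it suffices to show that for all nonnegative arc lengths $d$ under which every cycle has length at least $1$, some $f\in\calF$ satisfies
\begin{equation}\label{eq:dual}
\sum_{x\neq y}d(x,y)K_f(x,y)>2k/\ell.
\end{equation}
We may replace $d$ by the associated shortest-path distance. Then $d(x,y)+d(y,x)\geq 1$ for all $x\neq y$.

Put $\delta=L^{-7}$, start with $R=X$, and repeat the following until $R$ is empty. Pick $x\in R$. The open out-ball and in-ball of radius $1/2$ around $x$ in $R$ share only $x$, so one of them has at most $(k+1)/2$ vertices. Grow a closed ball of that type in $R$ from radius $0$, in steps of $\delta$, until a step increases its size by a factor of at most $1+\beta$. This takes $O(L^6)$ steps, so it happens before the radius reaches $1/2$. Declare the ball before this step a {\em block}, put the vertices added by the step into a set $Y$, and remove both from $R$.

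At the end, $|Y|\leq\beta k$. List the out-blocks in order of creation, followed by the in-blocks in reverse order. The distance from each block to every later one exceeds $\delta$. Let $A$ be the union of the shortest initial part of the list that has at least $k/10$ vertices, and let $B$ be the union of the other blocks. Then $|B|\geq k/10$.

Since the family has no split, there are more than $4\beta k$ disjoint paths from $A\cup Y$ to $B$, with no inner vertex in $X$. At least $3\beta k$ of them start in $A$, and we let $f\in\calF$ be the flow defined by these. Under $\mu_f$, the paths starting in $A$ have mass at least $3\beta k/2$, and those ending outside $B$ have mass at most $\beta k/2$. Thus the left side of~\eqref{eq:dual} is at least $\delta\beta k>2k/\ell$, as claimed.

An optimal solution satisfies $\sum_C z_C|C|\leq k$, so the cycles of length at most $\ell$ have total weight at least $k/\ell$. Draw one of them with probability proportional to $z_C$. For each of its arcs $xy$, draw a flow with probability proportional to $w_fK_f(x,y)$. With this plan, the expected number of passes equal to $(f,\gamma)$ is at most $(\ell/k)\,w_f\,\mu_f(\gamma)$, which gives~\eqref{eq:spread}.
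\end{proof}

\subsection{Balls and Guards}

For a flow $f$, a vertex $z$, and $0<\theta\leq 1$, define the {\em ball}
\[B_f(z,\theta)=\{v \mid p_f(z,v)\geq\theta f(v)\},\]
which contains $z$. A path is {\em $\theta$-thin} for $f$ if it lies in $B_f(z,\theta)$, where $z$ is its first vertex.

A set $Z$ {\em guards} a set $W$ if every path from $W$ to $V_N$ meets $Z$. In this case, for every flow $f'$, the paths that meet $W$ have $\mu_{f'}$-mass at most $|Z|$. A ball may have very many vertices, but it needs only few guards.

\begin{lemma}\label{lemma:guard}
For $\theta\leq 1/m$, the ball $B_f(z,\theta)$ is guarded by at most $\theta^{-6}$ vertices of $B_f(z,\theta/2)$.
\end{lemma}

\begin{proof}
Put $\rho(v)=p_f(z,v)/f(v)$, and consider the layers from that of $z$ onwards. In each of them $\sum_vf(v)\rho(v)=1$, so at most $2\ell/\theta$ of its vertices satisfy $\rho(v)\geq\theta/2$. After the first of these layers, $\rho(v)$ is the average of $\rho$ over the in-neighbors $u$ of $v$, with weights $f(uv)/f(v)$. Therefore the energy $E_i=\sum_{v\in V_i}f(v)\rho(v)^2$, which starts at $1/f(z)\leq\ell$, satisfies
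\[ E_i-E_{i+1}=\sum_{uv:\,u\in V_i}f(uv)\,(\rho(u)-\rho(v))^2. \]

We divide the layers into phases. At the first layer of a phase, choose an open subinterval of $[\theta/2,\theta]$ of length $g=\theta^2/(8\ell)$ that contains no value of $\rho$ on this layer. Call a vertex high or low if its value is above or below this interval. The phase extends to the next layer as long as no vertex of that layer has both a high and a low in-neighbor. Within a phase, every vertex is high or low, and the out-neighbors of high vertices are high.

Every vertex of $B_f(z,\theta)$ is high. Hence the high vertices in the last layers of the phases guard the ball, and they lie in $B_f(z,\theta/2)$. Between consecutive phases the energy drops by at least $g^2/(2\ell)$. The number of guards is thus at most $(2\ell/\theta)(1+2\ell^2/g^2)\leq 258\,(\ell/\theta)^5\leq\theta^{-6}$.
\end{proof}

The {\em $\theta$-marking} of a path with respect to a set $W$ and a flow $f$ is defined greedily. Mark the maximal $\theta$-thin subpath that starts at the first vertex in $W$, and repeat on the rest of the path. The marked subpaths are disjoint and contain all visits to $W$.

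\begin{lemma}\label{lemma:escape}
Let $W$ be guarded by $b$ vertices, and consider an $f$-walk from a vertex $z$.
\begin{enumerate}
\item The probability that the walk visits $W$ at or after its first vertex outside $B_f(z,\theta)$ is at most $\theta b$.
\item The probability that its $\theta$-marking with respect to $W$ has more than $s$ subpaths is at most $(\theta b)^s$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $a(v)$ be the probability that the walk visits $v$ at or after its first vertex outside the ball. We show by induction on the layers that $a(v)\leq\theta f(v)$. This is clear for $v=z$, and it holds by definition for $v$ outside the ball. For any other $v$,
\[a(v)=\sum_u a(u)\,\frac{f(uv)}{f(u)}\leq\theta f(v).\]
Summing over the guards gives the first item. The second follows by applying the first at the start of each marked subpath, using the Markov property.
\end{proof}

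A vertex is {\em $\theta$-heavy} for a bridge if the bridge visits it with probability at least $\theta$.

\begin{lemma}\label{lemma:heavy}
Let $\theta=m^{-i}$ for a fixed integer $i\geq 1$, and suppose that $p_f(u,v)\geq n^{-6}$. Then the $\theta$-heavy vertices of the $f$-bridge from $u$ to $v$ are guarded by at most $\theta^{-8}$ vertices.
\end{lemma}

\begin{proof}
Scan the heavy vertices in the order of the layers, and select each one that lies in no ball $B_f(z,\theta/20)$ around a previously selected $z$. Put $d=L^2$, and suppose that at least $2d/\theta$ vertices are selected. The expected number of visits of the bridge to the first $2d/\theta$ of them is at least $2d$, so it visits at least $d$ of them with probability at least $\theta/2$.

On the other hand, $p_f(z,z')<\theta/20$ whenever $z$ is selected before $z'$. So an unconditioned walk from $u$ visits $d$ of these vertices with probability at most
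\[ \binom{2d/\theta}{d}\Big(\frac{\theta}{20}\Big)^{d-1}\leq\frac{20}{\theta}\cdot 2^{-d}. \]
Conditioning multiplies this by at most $n^6$, which is a contradiction for large $n$. Hence fewer than $2L^2/\theta$ balls cover the heavy vertices. By Lemma~\ref{lemma:guard}, each needs at most $(20/\theta)^6$ guards.
\end{proof}

\section{Codes for Storage Capacity and Dual Index Coding}\label{sec:codes}

Put $\eta=m^{-350}$ and $s=10J$. We fix a subgraph from Proposition~\ref{prop:tours} with $k\geq\eta^{-60}$, and work in its layered form, which has at most $n^3$ vertices. We draw $r=\lfloor\eta^{60}k\rfloor$ independent random tours, and will turn them into a code of rank at least $r/2$.

We first choose constants $c_j,M_j,t_j,M'_j$ for $j=J,\ldots,1$, in this order. Put
\[c_j=8J\prod_{i=j+1}^{J}(t_i+1), \qquad M_J=8J, \qquad M_j=c_jM'_{j+1}\ \mbox{ for } j<J.\]
Choose $t_j$ and $M'_j$ so that, starting from an $M_j$-simple code, Lemma~\ref{lemma:crossing} can be applied up to $c_j$ times in succession, each time with the parameter $s$ and at most $t_j$ paths, and results in an $M'_j$-simple code. All these constants depend only on $J$.

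\subsection{Pieces and Lanes}

For $0\leq j\leq J$, partition the layers into {\em windows of level $j$}, each consisting of $m^j$ consecutive layers. A {\em piece of level $j$} will be a path that spans such a window and is labeled by a flow.

The pieces of level $J$ are the passes of the tours. For each piece of level $j\geq 1$, draw $t_j$ independent bridges with the same flow and the same ends, called its {\em lanes}. The piece itself and its lanes are its {\em strands}, indexed by $0,\ldots,t_j$. The restrictions of a strand to the $m$ windows of level $j-1$ that it spans are pieces of level $j-1$ with the same flow. We call them the {\em children} of the strand and of the piece. Pieces are indexed objects, so distinct pieces may be equal as paths. There are at most $n^3$ pieces and strands in total.

A piece of level $0$ is a single vertex, and it is its own {\em thread}. A piece of level $j\geq 1$ has one thread for each sequence $(i_j,\ldots,i_1)$ of strand indices. It is obtained from strand $i_j$ by replacing every child by its thread $(i_{j-1},\ldots,i_1)$, and we also call it a thread of that strand. The {\em body} of a piece is the set of vertices on its $O(1)$ threads. It contains the bodies of all its descendants.

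We use two consequences of the Markov property. First, resampling part of a walk or of a bridge, given the ends of that part, does not change its distribution. In particular, every thread of a piece is distributed as a bridge between the ends of the piece, and~\eqref{eq:spread} holds for the threads with any fixed sequence of indices. Second, condition on the flows and ends of all pieces of level at least $j$. Then the strands of the pieces of level $j$ are independent bridges, and their descendants are generated independently.

We mark each lane by its $m^{-9}$-marking with respect to the $(1/m)$-heavy vertices of the bridge from which it was drawn. The {\em core} of a piece is the union of the marked subpaths of its lanes, and it contains both ends of the piece. A piece is {\em narrow} if all its threads are $\eta$-thin, and {\em wide} otherwise. Pieces of level $0$ are narrow.

\begin{lemma}\label{lemma:regular}
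With probability $1-o(1)$, the following hold.
\begin{enumerate}
\item\label{R1} Every piece, with flow $f$ and ends $u,v$, satisfies $p_f(u,v)\geq n^{-6}$.
\item\label{R2} Every lane has at most $s$ marked subpaths, and every vertex lies unmarked on at most $s$ lanes of any one piece.
\item\label{R3} For every two distinct strands $\gamma,\gamma'$ that span the same window, only $O(1)$ wide children of $\gamma$ have a core that meets a thread of $\gamma'$.
\end{enumerate}
\end{lemma}

\begin{proof}
Every piece is the restriction of a thread of a pass to a window, and there are at most $2N$ windows. For a fixed window and flow, the paths whose restriction violates Item~\ref{R1} have mass at most $k\cdot Lk\cdot n^{-6}$. Item~\ref{R1} therefore follows from~\eqref{eq:spread}.

Consider a piece that satisfies Item~\ref{R1}. By Lemma~\ref{lemma:heavy}, its $(1/m)$-heavy vertices are guarded by $m^8$ vertices. By Lemma~\ref{lemma:escape}, a lane has more than $s$ marked subpaths with probability at most $n^6m^{-s}\leq n^{-4}$. An unmarked vertex is not heavy, and a given vertex that is not heavy lies on more than $s$ lanes with probability $O(m^{-s})=O(n^{-10})$. A union bound gives Item~\ref{R2}.

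For Item~\ref{R3}, let $f$ and $f'$ be the flows of $\gamma$ and $\gamma'$. Suppose first that the two strands are independent unconditioned walks from their first vertices, with descendants generated as above. Let $W$ be the union of the cores of the children of $\gamma$. If these children satisfy Item~\ref{R2}, then $W$ is a union of $O(m)$ paths that are $m^{-9}$-thin, so it is guarded by $m^{56}$ vertices. Each thread of $\gamma'$ is an $f'$-walk independent of $W$. By Lemma~\ref{lemma:escape}, its visits to $W$ are covered by $25J$ balls of the form $B_{f'}(z,m^{-57})$, except with probability $n^{-25}$.

Now fix any vertex $z$ and put $B=B_{f'}(z,m^{-57})$, a set guarded by $m^{342}$ vertices. For $a<b$, consider the event that the $a$th child of $\gamma$ is wide and a lane of the $b$th child meets $B$. Condition on the first vertex of the $a$th child, and on all earlier children and their descendants. A fixed thread of the $a$th child, followed by $\gamma$ and then by a fixed lane of the $b$th child, is an $f$-walk. So by Lemma~\ref{lemma:escape}, the event has conditional probability $O(\eta m^{342})$. If $50J$ wide children have cores that meet $B$, then $25J$ such events occur for successive disjoint pairs of indices. This has probability at most $(m^2\cdot O(\eta m^{342}))^{25J}\leq n^{-25}$.

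Taking a union bound over $z$, we see that the conclusion of Item~\ref{R3} fails, while the children satisfy Item~\ref{R2}, with probability $O(n^{-22})$. Conditioning the two walks on ends that satisfy Item~\ref{R1} costs a factor of at most $n^{12}$, and there are at most $n^6$ pairs of strands.
\end{proof}

\subsection{Virtual Arcs and Clusters}

A tour may run into itself, and we shorten it to limit this. Let $\pi_1,\ldots,\pi_h$ be its passes. If their bodies are pairwise disjoint, each pass forms a {\em unit}. Otherwise, choose $a<b$ with $b-a$ minimal such that the bodies of $\pi_a$ and $\pi_b$ meet. The units are then the pair $\{\pi_a,\pi_b\}$ and the single passes strictly between them. In this case, a piece of $\pi_a$ or $\pi_b$ of positive level is {\em pinned} if its window contains the first layer in which the two bodies meet. The pieces of a pass or a unit include all descendants. In both cases, different units of a tour have disjoint bodies.

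Let $\calS$ be a set of units. A piece of $\calS$ of positive level is {\em $\calS$-dirty} if it is pinned, or if its core meets the body of another piece of $\calS$ of the same level.

For a window $I$ of level $j\geq 1$, we define a {\em watch list} $W(\calS,I)$. We {\em open} the pieces of $\calS$ that span $I$, and then, recursively, every child of an opened piece that is both wide and $\calS$-dirty. The list consists of
\begin{itemize}
\item the marked subpaths of the lanes of all children of opened pieces, and
\item the threads of all narrow children of opened pieces.
\end{itemize}
Every listed path is $\eta$-thin for its flow.

A pair $(f,z)$ of a flow and a vertex is {\em dangerous} for a pass if a bridge with the flow and ends of that pass meets $B_f(z,\eta)$ with probability greater than $\eta$. Let $I_J$ be the unique window of level $J$. A tour is {\em good} if for every thread of every pass of another tour, with flow $f$,
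\begin{itemize}
\item the thread avoids the paths in $W(\{Y\},I_J)$ for every unit $Y$ of the tour, and
\item the thread has no vertex $z$ such that $(f,z)$ is dangerous for a pass of the tour.
\end{itemize}

Let $\calG$ be the set of units of good tours. A piece of $\calG$ of positive level is {\em dirty} if it is $\calG$-dirty, and {\em clean} otherwise. For every clean piece we create a {\em virtual arc} between its ends. We now define two digraphs for each piece of $\calG$, by induction on the level.
\begin{itemize}
\item The {\em skeleton} of a piece of positive level is the union of the traces of its children and of the arcs of its strands that join consecutive children.
\item The {\em trace} of a piece of level $0$ is its vertex. The trace of a clean piece is its virtual arc, and the trace of a dirty piece is its skeleton.
\end{itemize}
Skeletons are connected, and their vertices lie in the body. A {\em cluster of level $j$} is a connected component of the union of the skeletons of the pieces of level $j$.

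\begin{lemma}\label{lemma:watch}
Suppose that the conclusions of Lemma~\ref{lemma:regular} hold. Let $\calS$ be a set of at most $4J$ units, and let $I$ be a window of positive level.
\begin{enumerate}
\item The list $W(\calS,I)$ has at most $m^2$ paths.
\item If $\calS\subseteq\calG$ and the bodies of the units in $\calG\setminus\calS$ avoid the listed paths, then they avoid the skeletons of the pieces of $\calS$ that span $I$.
\end{enumerate}
\end{lemma}

\begin{proof}
A strand has at most one pinned child. Each of its other $\calS$-dirty children has a core that meets a thread of another strand of $\calS$ spanning the same window. There are $O(1)$ such strands, so by Item~\ref{R3} of Lemma~\ref{lemma:regular}, an opened piece has $O(1)$ opened children. Since there are only $J$ levels, $O(1)$ pieces are opened. They have $O(m)$ children, each of which contributes $O(1)$ paths to the list.

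For the second item, we show by induction on the level that all vertices in the skeleton of an opened piece lie on listed paths. Consider one of its children. If the child is narrow, then its whole body is listed. If it is opened, we apply the induction hypothesis. Otherwise it is not $\calS$-dirty, and its core, being listed, avoids the other units of $\calG$. So it is clean, and the only vertices of its trace are its ends, which lie in its core.
\end{proof}

The bound on the clusters in the next lemma does not depend on the numbers $t_j$. This is what allowed us to choose these numbers in advance.

\begin{lemma}\label{lemma:clusters}
With probability $1-o(1)$, at least $r/2$ tours are good, the traces of passes in different units of $\calG$ are disjoint, and every cluster contains the skeletons of pieces from at most $4J$ units.
\end{lemma}

\begin{proof}
Consider a pass that satisfies Item~\ref{R1} of Lemma~\ref{lemma:regular}, and let $D$ be the set of $\eta^7$-heavy vertices of its bridge. By Lemma~\ref{lemma:heavy}, it is guarded by $\eta^{-56}$ vertices. If $(f,z)$ is dangerous for the pass, then one of the at most $\eta^{-6}$ guards of $B_f(z,\eta)$ lies in $D$. This guard belongs to $B_f(z,\eta/2)$, so an $f$-walk from $z$ meets $D$ with probability at least $\eta/(2\ell)$. By the Markov property at the first such $z$, the paths that contain a vertex $z$ with $(f,z)$ dangerous have $\mu_f$-mass at most $(2\ell/\eta)\cdot\eta^{-56}\leq\eta^{-58}$.

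Now condition on one tour. Suppose that its passes satisfy Item~\ref{R1} and that each of its lists $W(\{Y\},I_J)$ has at most $m^2$ paths. The other tours are independent of it, so by~\eqref{eq:spread} it fails to be good with probability
\[O\Big(r\cdot\frac{\ell}{k}\cdot\ell\,\big(m^2\eta^{-6}+\eta^{-58}\big)\Big)=o(1).\]
By Lemmas~\ref{lemma:regular} and~\ref{lemma:watch} and Markov's inequality, at least $r/2$ tours are good with probability $1-o(1)$. The disjointness of the traces follows from Lemma~\ref{lemma:watch}, applied to a single unit and to $I_J$.

Suppose that the conclusions of Lemma~\ref{lemma:regular} hold, and that a cluster in a window $I$ involves more than $4J$ units. Start with one of them, $Y_0$. By Lemma~\ref{lemma:watch}, we can find distinct units $Y_0,\ldots,Y_{4J}\in\calG$ such that for each $i\geq 1$, the list $W_i=W(\{Y_0,\ldots,Y_{i-1}\},I)$ has at most $m^2$ paths and the body of $Y_i$ meets one of them. Units of the same tour are disjoint, so this path comes from a tour other than that of $Y_i$. The tour of $Y_i$ is good, so the flow and the first vertex of this path form a pair that is not dangerous for the passes of $Y_i$.

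We bound the probability that such a sequence exists. Specify a unit by a {\em name}, consisting of the index of a tour and the indices of one or two of its passes. Fix a sequence of names in which no pass repeats. In step $i$, reveal the plan of the named tour and the named passes with all their descendants. We do not condition on these passes being units or on any tour being good. The list $W_i$, including the pinning used to define it, is computed from the data revealed before step $i$. We require that it has at most $m^2$ paths, and that the $i$th name meets a listed path whose pair is not dangerous for it.

If the $i$th name belongs to a new tour, then by~\eqref{eq:spread} this requirement has conditional probability $O((\ell/k)\,m^2\eta^{-6})$, and there are at most $r\ell^2$ such names. If it belongs to a tour that has already appeared, then the threads of its passes are bridges determined by the revealed plan and independent of the other revealed data. By the definition of dangerous pairs, the conditional probability is $O(m^2\eta)$, and there are $O(\ell^2)$ such names.

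Summed over the names, each step contributes a factor of at most $1/m$. There are at most $2N\cdot r\ell^2\leq n^3$ choices of $I$ and of the first name. The total probability is therefore at most $n^3m^{-4J}\leq 1/n$.
\end{proof}

\subsection{Eliminating the Virtual Arcs}

\begin{lemma}\label{lemma:eliminate}
If Item~\ref{R2} of Lemma~\ref{lemma:regular} and the conclusions of Lemma~\ref{lemma:clusters} hold, then the layered form has a code of rank at least $r/2$.
\end{lemma}

\begin{proof}
A unit has at most two passes, so a cluster of level $j$ contains the skeletons of at most $c_j$ pieces of level $j$. Augment each such cluster by the virtual arcs of the clean ones among them. The augmented clusters of level $j$ are acyclic and pairwise disjoint. For $j=J,\ldots,0$ we construct a code $\Gamma_j$ of rank at least $r/2$, which may use virtual arcs, with the following properties.
\begin{enumerate}
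\item[(a)] Every vertex of $\Gamma_j$, and every non-closing arc of $\Gamma_j$ inside a window of level $j$, belongs to the trace of a piece of level $j$. All other arcs of $\Gamma_j$ are arcs of the layered form.
\item[(b)] If $j\geq 1$, then $\Gamma_j$ is $M_j$-simple on every augmented cluster of level $j$.
\end{enumerate}
A window of level $0$ is a single layer, so $\Gamma_0$ uses no virtual arcs and proves the lemma.

The trace of every piece contains a path between its ends. For a pinned piece, induction on the level shows that such a path can be chosen through any vertex of its body in the pinning layer. Hence the traces of the passes in the units of a good tour, with the closing arcs, contain a closed walk. If the tour was shortened, this walk starts at a vertex common to the bodies of $\pi_a$ and $\pi_b$ and follows the traces of $\pi_a,\ldots,\pi_b$ back to it. We thus get a cycle for every good tour, and these cycles are disjoint. Let $\Gamma_J$ consist of them, with coefficients $1$ and distinct unit vectors. Without the closing arcs, $\Gamma_J$ is a union of wires that start in $V_1$. A cluster of level $J$ has at most $8J$ vertices in $V_1$, so (a) and (b) hold.

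Given $\Gamma_j$ with $j\geq 1$, we treat each augmented cluster $U$ separately, and eliminate the virtual arcs of its clean pieces of level $j$ one at a time. Let $\pi$ be such a piece whose arc is in the current code. Each lane of $\pi$ gives a path in the skeleton of $\pi$: replace every clean child by its virtual arc, and recurse into strand $0$ of every dirty child. The vertices of this path form a subsequence of those of the lane, so it inherits the marking and the two bounds of Item~\ref{R2}.

In the window of $\pi$, every vertex of the current code, other than the ends of $\pi$, lies in the body of another piece of level $j$. This holds initially by (a), and each earlier replacement added only vertices from the skeleton of another piece. Since $\pi$ is clean, none of these vertices is marked on a lane of $\pi$. Lemma~\ref{lemma:crossing} therefore replaces the virtual arc within the skeleton of $\pi$.

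After at most $c_j$ replacements the code is $M'_j$-simple on $U$, and the other clusters are unaffected. Let $\Gamma_{j-1}$ be the code obtained after treating all clusters. Inside the windows of level $j$ it uses only skeletons, which consist of traces of level $j-1$ and of real arcs between smaller windows. This gives (a).

For (b), let $j\geq 2$, and let $U'$ be an augmented cluster of level $j-1$ in a window $I'$. The vertices of $\Gamma_{j-1}$ in $U'$ lie in the traces of at most $c_{j-1}$ pieces, and hence in at most $c_{j-1}$ clusters of level $j$. They are thus covered by at most $c_{j-1}M'_j=M_{j-1}$ disjoint wires and single vertices. The restriction of such a wire to $I'$ is a path in the union of the traces of level $j-1$, so it is either contained in $U'$ or disjoint from it. This gives (b).
\end{proof}

\subsection{The Approximation Algorithm}

The construction is summarized by the following algorithm.

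\begin{tcolorbox}
Input: A digraph $G$ on $n$ vertices.
\begin{enumerate}
\item Compute the subgraphs $H_i$, the sets $X_i$, and the distributions of tours from Proposition~\ref{prop:tours}.
\item For each $i$ with $|X_i|<\eta^{-60}$, take one cycle of $H_i$.
\item For each other $i$, sample the tours and their pieces until the assumptions of Lemma~\ref{lemma:eliminate} hold, and construct the code given by that lemma.
\item Combine the codes, and return the matrix from the proof of Lemma~\ref{lemma:basic}.
\end{enumerate}
\end{tcolorbox}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Choose $J>21000/\epsilon$. For $n$ large in terms of $J$, Lemmas~\ref{lemma:regular},~\ref{lemma:clusters}, and~\ref{lemma:eliminate} show that the algorithm finds a code of rank at least $\eta^{60}|X_i|/4$ in each $H_i$. The combined code has rank at least
\[ \frac{\eta^{60}}{4}\cdot\frac{\tau(G)}{\ell}=\frac{\tau(G)}{4\ell\, m^{21000}}\geq\frac{\tau(G)}{n^{\epsilon}}. \]
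For the finitely many other values of $n$, we use a single cycle whenever $\tau(G)>0$, and take $\kappa$ small enough. Lemma~\ref{lemma:basic} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:algo}]
It remains to implement the algorithm. For a given flow, the probabilities that a walk or a bridge meets a given set are rational numbers of polynomial length, and they can be computed by dynamic programming over the layers.

In Proposition~\ref{prop:tours}, we do not search for all splits. Instead, we run the ellipsoid method on the polyhedron of nonnegative lengths $d$ that give every cycle length at least $1$ and violate~\eqref{eq:dual} for every $f\in\calF$. Given $d$, we first look for a cycle of length less than $1$. If there is none, we grow the blocks as in the proof and perform one maximum flow computation. This yields either a split, on which we recurse, or a flow that satisfies~\eqref{eq:dual} and thus gives a separating inequality. If no split appears, the method certifies that the polyhedron is empty using polynomially many cycles and flows~\cite{GLS88}. The primal program restricted to these has value greater than $2k/\ell$, and solving it gives the distribution of tours.

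The tours, lanes, markings, watch lists, and clusters have polynomial size and can be generated in expected polynomial time. The assumptions of Lemma~\ref{lemma:eliminate} can be checked in polynomial time, and they hold with probability $1-o(1)$. Each application of Lemma~\ref{lemma:crossing} involves a bounded number of paths and wires, so their subfamilies can be searched exhaustively. Finally, the minimal choice in Lemma~\ref{lemma:untangle} is not needed. We repeat its rerouting step as long as some path has depth at least $3M!$, and each repetition removes a foreign arc. The approximation guarantees follow from Lemma~\ref{lemma:basic}.
\end{proof}

\end{document}
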